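# PROBE: Harness Optimization Without a Context Model or a Known Link

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent harness with $d$ binary options has $2^d$ configurations, and the effect of each option changes from task to task. The semiparametric guarantees for extrapolating over this space assume a known link function and an accurate model of how effects depend on task context. We show that neither is needed. Let every task have its own coefficient vector of bounded $\ell_1$ norm and its own unknown, smooth, monotone link. For any fixed accuracy $\epsilon$, our procedure **PROBE** estimates the mean outcomes of all $2^d$ configurations simultaneously from $\tilde O(d^2)$ runs, and it runs no task more than $O(\log d)$ times. It learns a short list of probes whose outcomes serve as a task embedding. Both orders are optimal: $\Omega(d^2)$ runs are needed even for identical tasks with a known link, and with $o(\log d)$ runs per task the total rises to $d^{\Omega(\log(1/\epsilon))}$. The same rise occurs for every design fixed in advance, even with $d^{0.99}$ runs per task.

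## 1 Introduction

Choosing a harness means comparing exponentially many combinations of models, tools and checks, using a limited number of expensive agent runs. A combination that helps on one task may hurt on another, so the quantity of interest is an average over a heterogeneous population.

HOP (Anonymous, 2026) models each task's outcome as a known link applied to a linear function of the configuration. It shows that $d+1$ configurations identify the rest, and it proves asymptotic guarantees for fixed $d$. These guarantees assume that the coefficients can be predicted from task context with error $o(n^{-1/4})$ from $n$ samples. For free-form text, there is little reason to expect this. One could instead estimate every task's coefficients directly, but that takes more than $d$ runs per task and still requires the link. We therefore ask: *What does it cost to evaluate all $2^d$ harnesses when nothing is known about how tasks differ?*

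The answer is that, up to logarithms, the dependence on $d$ is the same as for identical tasks. Our contributions are as follows.

- *Evaluation without a context model or a known link.* PROBE evaluates every configuration with $\tilde O(d^2)$ runs in total and $O(\log d)$ runs per task (Theorem 3.3). No smoothness in the context, clustering or low rank is assumed.
- *A linear number of configurations.* For HOP's links, PROBE achieves this while testing only $2d+\mathrm{polylog}(d)$ distinct configurations (Theorem 3.4).
- *Matching lower bounds.* The exponent 2, the order $\log d$ and the use of adaptivity are each necessary (Theorem 3.6).

For fixed small $\epsilon$ and growing $d$, the results read:

| Design | Runs per task | Total runs |
|---|---|---|
| Any | unlimited | $\Omega(d^2)$ |
| Any | $o(\log d)$ | $d^{\Omega(\log(1/\epsilon))}$ |
| Fixed in advance | at most $d^{0.99}$ | $d^{\Omega(\log(1/\epsilon))}$ |
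| PROBE | $O(\log d)$ | $\tilde O(d^2)$ |

## 2 Related Work

**Harness optimization and semiparametric estimation.** HOP builds on the structured networks and orthogonal scores of Farrell et al. (2020) and Ye et al. (2025). All three specify the link and require the coefficients to be learnable from covariates. We keep the linear index and remove both requirements, in exchange for choosing runs adaptively.

**Short panels.** Several runs on one task form a panel with random coefficients. Beyhum et al. (2026) make the bias of average effects exponentially small in the panel length, given a parametric outcome model. Botosaru and Powell (2026) identify moments of fixed order in linear panels with more coefficients than periods. We study growing dimension, unknown links and accuracy over all configurations at once.

**Learning across heterogeneous units.** The closest algorithmic results assume a low-dimensional population. Agarwal et al. (2023) recover outcomes under all combinations of interventions when the Fourier coefficients are sparse and have low rank across units. Kwon et al. (2022) find a core set of informative actions in latent bandits, at a cost that grows with the numbers of actions and latent types. Here there are $2^d$ actions, and the rank and number of types are unrestricted.

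**Techniques.** We borrow several ideas.

- Repeatedly correcting a multiplicative-weights learner on its worst query comes from private query release (Hardt and Rothblum, 2010; Gupta et al., 2012). It is related to the pinning lemma (Raghavendra and Tan, 2012). Our learner is that of Kivinen and Warmuth (1997).
- The probe search combines noisy power iteration (Hardt and Price, 2014; Huang et al., 2021), RMSprop scaling (Tieleman and Hinton, 2012) and truncated Gaussian rounding (Rietz, 1974; Alon and Naor, 2006).
- Main effects stand in for coefficients, as in the Chow parameters problem (O'Donnell and Servedio, 2011).
- Lemma A.4 uses the determinant argument of linear bandits (Abbasi-Yadkori et al., 2011).
- The lower bounds use moment matching (Wu and Yang, 2020). The $\Omega(d^2)$ bound is a standard application of Assouad's lemma.

## 3 Method and Theory

### 3.1 Problem Setting

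Configurations are vectors $x\in\{\pm1\}^d$, with $d\ge2$. Tasks $S$ are drawn independently from $P_0$. Running $x$ on task $s$ returns $Y\in[0,1]$ with mean $m(x,s)$, and runs are independent given the task. Replacing $Y$ by a Bernoulli$(Y)$ draw, we take outcomes to be binary. The target is
$$\mu(x)=\mathbb E\,m(x,S).$$

A procedure may inspect any bounded number of contexts. It runs at most $n$ tasks, each at most $T$ times and in any order, with at most $N$ runs in total. Its design is *fixed* if all runs are chosen before any outcome is seen. A fixed design may be random and may depend on contexts, so both of HOP's sampling schemes are fixed.

**Assumption 3.1 (Outcome Models).** *One of the following holds, with $\kappa\ge1$ or $B\ge1$ known.*

**(I) Unknown, task-specific links.** *$m(x,s)=G_s(\theta(s)^\top x)$ with $\|\theta(s)\|_1\le1$. Each $G_s:[-1,1]\to[0,1]$ is smooth, $\gamma_s:=\min G_s'\ge0$, and*
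$$\max|G_s^{(k)}|\le \kappa^k k!\,\gamma_s\qquad(k\ge1).\tag{1}$$

**(II) HOP's links.** *$m(x,s)=G(\theta(s)^\top\phi(x))$ with $\phi(x)=(1,x)$ and $\|\theta(s)\|_1\le B$. The link is known, and is either $\sigma(u)=1/(1+e^{-u})$ or $e^{u-B}$.*

Beyond measurability, the dependence on $s$ is arbitrary. The $\ell_1$ bound says exactly that the index is bounded over the cube. Some such bound is needed, since otherwise a logistic task can succeed at essentially one configuration.

**Example 3.2.** Model I contains $G_s(u)=\sigma(b_s+Bu)$ with arbitrary difficulties $b_s\in[-\infty,\infty]$. Indeed, $|\sigma'(w+iy)|\le2\sigma'(w)$ for $|y|\le1$, and $\sigma'(w)\le e^{|w-w'|}\sigma'(w')$. Cauchy's estimate then gives (1) with $\kappa=2e^{2B+1}$. Exponential and linear links also satisfy (1), and one population may mix all of these.

Below, $c,C>0$ denote constants that depend only on $\kappa$ or $B$. The notation $\tilde O$ hides powers of $\log(d/\epsilon)$.

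### 3.2 Challenges

1. *Tasks cannot be identified.* A task has $d$ coefficients, and we observe $O(\log d)$ bits about it.
2. *Average accuracy is not enough.* Suppose $\theta(s)=\xi(s)u/d$ for a hidden $u\in\{\pm1\}^d$. The estimate $\hat\theta=0$ is accurate at almost every configuration. It fails near $\pm u$, where the optimum may lie. Lasso-type prediction bounds therefore do not give our result.
3. *Errors do not cancel.* The link is nonlinear, so $\mu$ depends on high moments of $\theta(S)$. There are about $d^k$ moments of order $k$.

### 3.3 A Probing Framework for Harness Optimization

**Representation.** We attach to each task an *effect vector* $a(s)\in\mathbb R^p$ with $\|a\|_1\le1$. In Model II, $a=\theta/B$ and $p=d+1$. In Model I, $p=d$ and $a$ is the vector of scaled main effects,
$$a(s)=\kappa^{-1}\,\mathbb E_z[z\,m(z,s)],\qquad z\text{ uniform on }\{\pm1\}^d.$$
For any *probe* $v\in[-1,1]^p$, Lemma A.1 uses at most $h$ runs to produce a measurement $Z(v)$ of $a^\top v$ whose bias is exponentially small in $h$.

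**Evaluation.** An encoder turns a task's probe measurements into an estimate $\hat a$. Write $r=a-\hat a$ and $M=\mathbb E[rr^\top]$, where the expectation is over a new task and its runs. The worst mean squared error over all directions is
$$\mathrm{Opt}(M)=\max_{v\in[-1,1]^p}v^\top Mv.$$
We choose the next probe to nearly attain this maximum, up to a constant factor. This requires only second moments. An online learner on the $\ell_1$ ball can make only $O(\log d)$ large errors, so after $O(\log d)$ probes a typical round has no bad direction left.

The encoder also accepts a randomized *local rule* $\Gamma$, which maps $\hat a$ to a task-specific probe.

> **Algorithm 1: Probe Learning**
>
> **Require:** tolerance $\lambda\le1/2$ and local rule $\Gamma$. Set $h=\lceil C\log(1/\lambda)\rceil$, $R=\lceil h^2\lambda^{-2}\log 2p\rceil$ and $\eta=h^{-1}\sqrt{\log(2p)/R}$.
>
> **Encoder (on one task).** Start with $b=0\in\mathbb R^p$. In round $t$:
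> 1. Set $\hat a_{t,j}=-\sinh(\eta b_j)/\sum_i\cosh(\eta b_i)$.
> 2. By a fair coin, let $u_t$ be $v_t$ or $\Gamma(\hat a_t)$.
> 3. Add $g_t=(\hat a_t^\top u_t-Z(u_t))\,u_t$ to $b$.
>
> **Training.** For $t=1,\dots,R$, the probes $v_1,\dots,v_{t-1}$ determine $M_t=\mathbb E[(a-\hat a_t)(a-\hat a_t)^\top]$. Choose $v_t$ by applying Lemma A.2 to $M_t$, using fresh tasks.
>
> **Return** the encoder $\hat a=\hat a_{t^*}$, with $t^*$ uniform on $\{1,\dots,R\}$.

In Model II, we insert $\hat a$ into an orthogonal score of the kind HOP uses. In Model I, $\hat a$ groups the $d$ options into $O(1/\epsilon)$ blocks, and we learn the task's response on this small cube directly.

**Optimization.** Given an objective $\mu_0$ and constraints $\mu_k\le b_k$ for $k=1,\dots,K$, we estimate each metric and solve
$$\max_x\ \hat\mu_0(x)\quad\text{subject to}\quad\hat\mu_k(x)\le b_k+\epsilon,\qquad k=1,\dots,K.\tag{2}$$

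### 3.4 Theoretical Performance Guarantees

Throughout, $0<\epsilon\le1/2$.

**Theorem 3.3 (Evaluation with Unknown Links).** *Under Model I, PROBE reads no contexts and uses*
$$T\le C\epsilon^{-8}\log d,\qquad N\le \tilde O(d^2)\,\mathrm{poly}(1/\epsilon).$$
*With probability at least $0.9$,*
$$\max_{x\in\{\pm1\}^d}|\hat\mu(x)-\mu(x)|\le\epsilon .$$
*On the same event, the trained protocol turns at most $T$ runs on a new task $S$ into a function $\hat m$ with $\max_x\mathbb E|\hat m(x)-m(x,S)|\le\epsilon$.*

**Theorem 3.4 (A Linear Number of Configurations).** *Under Model II, the same guarantee for $\hat\mu$ holds with*
$$T\le C\epsilon^{-2}\log^3(1/\epsilon)\log d,\qquad N=\tilde O(d^2\epsilon^{-6}),$$
*and at most $2d+\tilde O(\epsilon^{-2})$ distinct configurations are ever run.*

**Corollary 3.5 (Constrained Selection).** *Suppose every metric satisfies Assumption 3.1 and some configuration is feasible. Multiply $N$ by $O((K+1)\log((K+2)/\delta))$ and leave $T$ unchanged. Then, with probability $1-\delta$, problem (2) is feasible, and each solution is within $2\epsilon$ of the constrained optimum and violates each constraint by at most $2\epsilon$.*

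The lower bounds apply already to the easier problem of unconstrained selection.

**Theorem 3.6 (Lower Bounds).** *Let contexts be uniform on $[0,1]$ and $m(x,s)=\sigma(\theta(s)^\top x)$ with $\|\theta(s)\|_1\le1$. Suppose that, for every such $\theta(\cdot)$, a procedure returns an $\epsilon$-optimal configuration with probability at least $0.9$. Let $k$ be odd, with $3\le k\le d$ and $\epsilon\le150^{-k}$. Then, for absolute constants $c,C$:*

*(a) $N\ge c\,d^2/\epsilon^2$, even if all tasks are known to be identical;*

*(b) $n\ge\lfloor d/k\rfloor^k\exp(-C\epsilon^{2/k}T)$;*

*(c) if the design is fixed, $n\ge0.8\,\big(d/(4kT)\big)^{k/2}$.*

**Remark 3.7.** We may always take $n\le N$, and the largest admissible $k$ then gives the table in Section 1. With $k=3$, part (b) shows that $N\le d^{5/2}$ forces $T\ge c\,\epsilon^{-2/3}\log d$ for large $d$. Thus the form $\mathrm{poly}(1/\epsilon)\log d$ cannot be improved. These bounds do not contradict HOP's theorems, which assume that contexts reveal the coefficients.

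## 4 Conclusion

The outcomes of $O(\log d)$ learned probes can replace a model of task context, and they permit extrapolation without knowing the link. This determines the dependence on $d$ of the total number of runs, up to logarithms, and of the runs per task, up to constants.

The powers of $1/\epsilon$ in our upper and lower bounds do not match. The constants are large, and we report no experiments. The guarantees count agent runs; solving (2) remains a combinatorial problem, as it is for HOP.

## A Proofs of the Upper Bounds

### A.1 Lemma A.1 and Its Proof

**Lemma A.1 (Measurements).** *In either model $\|a\|_1\le1$. For each integer $h\ge1$, each of the following can be generated from at most $h$ runs on a task $s$.*

*(M1) For any $v\in[-1,1]^p$, a scalar $Z(v)$ with $|Z(v)|\le Ch$ and $|\mathbb E[Z(v)\mid s]-a^\top v|\le Ce^{-ch}$.*

*(M2) A vector $\tilde a=Wz$, where $z\in\{\pm1\}^p$, $\mathbb E zz^\top=I$, $|W|\le Ch$ and $\|\mathbb E[\tilde a\mid s]-a\|_\infty\le Ce^{-ch}$.*

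*In Model II, (M1) uses a set of at most $h$ configurations determined by $v$, and (M2) uses a fixed set of at most $2d$.*

*Proof.* Fix the task and suppress $s$.

**Model I.** Since $G$ takes values in $[0,1]$, we have $\gamma\le1/2$. Let $\partial_j$ be half the difference between $x_j=1$ and $x_j=-1$. For distinct indices, the fundamental theorem of calculus gives
$$\partial_{j_1}\cdots\partial_{j_k}m(x)=\theta_{j_1}\cdots\theta_{j_k}\,\mathbb E\,G^{(k)}(\theta^\top x'),\tag{3}$$
where $x'$ is $x$ with those coordinates replaced by independent uniform variables on $[-1,1]$. Since $\kappa a_j=\mathbb E_z\partial_jm(z)$,
$$\gamma|\theta_j|\le\kappa|a_j|\le\kappa\gamma|\theta_j|.\tag{4}$$
Hence $\|a\|_1\le1$. For (M2), run a uniform $z$ and take $W=Y/\kappa$.

For (M1), let $X_t$ have independent $\pm1$ coordinates with means $tv_j$, and put $f(t)=\mathbb E\,m(X_t)$. Then $f^{(k)}(t)$ is the sum, over ordered tuples of distinct indices, of $v_{j_1}\cdots v_{j_k}\mathbb E\,\partial_{j_1}\cdots\partial_{j_k}m(X_t)$. So $f'(0)=\kappa a^\top v$, and $|f^{(k)}|\le\kappa^kk!$ by (1) and (3). On $I=[-1/(2\kappa),1/(2\kappa)]$, $f$ is therefore within $2^{-h-1}$ of its Taylor polynomial of degree $h$.

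Bernstein's polynomial inequality gives $|P'(0)|\le2\kappa h\max_I|P|$ when $\deg P\le h$. By duality, there is a finitely supported signed measure $\nu$ on $I$, of total variation $\|\nu\|\le2\kappa h$, with $\int P\,d\nu=P'(0)$ for all such $P$. Draw $t$ from $|\nu|/\|\nu\|$, run $X_t$, and return $\|\nu\|\,\mathrm{sign}(\nu\{t\})\,Y/\kappa$. The bias is at most $h2^{-h}$.

**Model II.** Run $x$ a total of $h$ times. As in inverse binomial sampling (DeGroot, 1959), put
$$U_0=\sum_{j\le h}\frac1j\prod_{i\le j}(1-Y_i),\qquad U_1=\sum_{j\le h}\frac1j\prod_{i\le j}Y_i .$$
Their means are the truncated series for $-\log m$ and $-\log(1-m)$. For both links $m\ge c$, and for the logistic link also $m\le1-c$. So $U_1-U_0$ (logistic) or $B-U_0$ (exponential) estimates $\theta^\top\phi(x)$ with bias at most $Ce^{-ch}$.

Every sign vector in $\mathbb R^p$ equals $\pm\phi(x)$ for some $x$, which gives (M1) for sign vectors. A general $v$ is within $2^{-h}$, in each coordinate, of a sum $\sum_{i=1}^h2^{-i}z^{(i)}$ of sign vectors. Measure $z^{(i)}$ with probability $2^{-i}$, and return $0$ with the remaining probability.

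For (M2), take $p$ columns of a Sylvester–Hadamard matrix of order at most $2d$. Let $z$ be a uniform row and $W=Z(z)$. ∎

### A.2 Lemma A.2 and Its Proof

We use the following theorem (Rietz, 1974; Nesterov, 1998): if $M,X\succeq0$, then $\mathrm{tr}(MX)\le\frac\pi2\mathrm{Opt}(M)\max_jX_{jj}$. Thus every random vector $w$ satisfies
$$\mathbb E\,w^\top Mw\le\tfrac\pi2\,\mathrm{Opt}(M)\max_j\mathbb E w_j^2.\tag{5}$$

**Lemma A.2 (Finding a Probe).** *Let $M\succeq0$ with $\sum_{ij}|M_{ij}|\le4$. For a large absolute constant $C_0$, set*
$$q=\lceil C_0\log(p/\lambda)\rceil,\qquad\tau=\lambda/(12p),\qquad\rho=\tau/(3q^4).$$
*Suppose an oracle maps $v\in\mathbb R^p$ to $\hat y$ so that, given the past and for any $w$ fixed before the call,*
$$\Pr\big(|w^\top(\hat y-Mv)|>\rho\|w\|_2\|v\|_\infty\big)\le e^{-q}.\tag{6}$$
*Then $O(q^5)$ calls produce $v\in[-1,1]^p$ with $\mathrm{Opt}(M)\le\lambda+C\,\mathbb E\,v^\top Mv$.*

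*Proof.* Write $\mathrm{Opt}=\mathrm{Opt}(M)$. We may assume $\mathrm{Opt}\ge\lambda$. Let $L=q^2$. For given positive diagonal matrices $D_l$, with entries $D_{lj}$, define the Gaussian chain
$$f_0=0,\qquad y_l=Mf_{l-1}+\tau\omega_l,\qquad f_l=D_l^{-1}y_l,$$
where the $\omega_l$ are independent $N(0,I)$. Let $\Sigma_l=\mathrm{Cov}(f_l)$ and
$$s_{lj}^2=\mathrm{Var}(y_{lj})=(M\Sigma_{l-1}M)_{jj}+\tau^2.$$
A *simulation* runs this chain from the start with fresh randomness, using the oracle in place of $M$.

Start with $D_0=\tau I$. At stage $l=1,\dots,L$, simulate $q$ independent copies of $y_l$. Let $\hat s_{lj}^2$ be the mean square of their $j$th coordinates, and set
$$D_{lj}^2=(1-1/q)D_{l-1,j}^2+\hat s_{lj}^2/q.\tag{7}$$
Call the stage *accurate* if $s_{lj}^2/2\le\hat s_{lj}^2\le2s_{lj}^2$ for all $j$. In that case $(\Sigma_l)_{jj}\le2q$.

**Step 1: Simulations are accurate.** Condition on $D_1,\dots,D_{l-1}$ and suppose their stages were accurate. Couple a simulation $(y_i',f_i')$ to the Gaussian chain through the $\omega_i$, and let $e_i$ be its oracle errors. For each $i\le l$ and each $j$, there are fixed vectors $w_1,\dots,w_i$ with
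$$y_{ij}=\tau\sum_kw_k^\top\omega_k,\qquad s_{ij}^2=\tau^2\sum_k\|w_k\|_2^2,\qquad y_{ij}'-y_{ij}=\sum_kw_k^\top e_k.$$
Except with probability $3pL^2e^{-q}$, the error bound in (6) holds for all these vectors, and $\|f_i\|_\infty\le2q$ for all $i<l$.

On that event, if $\|f_k'\|_\infty\le3q$ for all $k<i$, then Cauchy–Schwarz gives
$$|y_{ij}'-y_{ij}|\le3q\rho\sqrt L\,s_{ij}/\tau=s_{ij}/q^2.\tag{8}$$
For $i<l$ this implies $\|f_i'\|_\infty\le3q$. By induction, (8) holds for all $i\le l$.

The root mean square of $q$ independent copies of $y_{lj}$ is within $0.1s_{lj}$ of $s_{lj}$, except with probability $2e^{-cq}$. Together with (8), this makes stage $l$ accurate. The total failure probability is $O(pq^7e^{-cq})$, which is arbitrarily small for large $C_0$. From now on, condition on $D_1,\dots,D_L$, with all stages accurate.

**Step 2: $M\preceq4D_l$ for $l>q$.** Put $A_l=M^{1/2}D_l^{-1}M^{1/2}$. The contribution of $\omega_{l-q}$ to $M^{1/2}f_l$ is
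$$\tau A_l\cdots A_{l-q+1}M^{1/2}D_{l-q}^{-1}\omega_{l-q}.$$
Since $\|M\|\le4$,
$$\frac{\tau^2}{4}\|A_l\cdots A_{l-q}\|^2\le\mathrm{tr}(M\Sigma_l)\le8q.$$
By the choice of $q$, this product and its transpose have norm at most $2^{q+1}$.

Suppose $A\succeq0$ and $w$ has Rayleigh quotient $Q>0$ under $A$. Then $\|Aw\|\ge Q\|w\|$. Moreover, $Aw$ has quotient at least $Q$, because $k\mapsto w^\top A^kw$ is log-convex. Also, (7) gives $A_{i-1}\succeq(1-1/q)^{1/2}A_i$.

Take a top eigenvector of $A_l$, with eigenvalue $\Lambda$, and apply $A_l,A_{l-1},\dots,A_{l-q}$ in that order. By induction, the input to $A_{l-i}$ has quotient at least $(1-1/q)^{i/2}\Lambda\ge\Lambda/2$ under $A_{l-i}$. Hence $(\Lambda/2)^{q+1}\le2^{q+1}$. So $\Lambda\le4$, which is the claim.

**Step 3: A Gaussian vector of large value.** Let $\bar\Sigma=L^{-1}\sum_{l\le L}\Sigma_l$ and $\bar f\sim N(0,\bar\Sigma)$. By (7) and accuracy, the average of $D_{lj}^2$ over $q<l\le L$ is at most $2\tau^2+4(M\bar\Sigma M)_{jj}$. Step 2 gives $\mathrm{Opt}\le4\,\mathrm{tr}D_l$ for these $l$. Averaging,
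$$\mathrm{Opt}\le4\sqrt2\,p\tau+8\sum_j(M\bar\Sigma M)_{jj}^{1/2}\le\frac\lambda2+8\sqrt{\frac\pi2}\,\mathbb E\|M\bar f\|_1 .$$
Cauchy–Schwarz for the form $M$ gives $\|M\bar f\|_1^2\le\mathrm{Opt}\cdot\bar f^\top M\bar f$. Therefore
$$\mathbb E\,\bar f^\top M\bar f\ge\mathrm{Opt}/(128\pi).\tag{9}$$

We also need to bound the variances. We have $s_{lj}\le\tau+4\sqrt{2q}$, so $D_{Lj}^2\le Cq$ and $\log(D_{Lj}^2/\tau^2)\le q$. By (7) and $1-y\le-\log y$,
$$\frac{\hat s_{lj}^2}{qD_{lj}^2}\le\log\frac{D_{lj}^2}{D_{l-1,j}^2}+\frac2q .$$
Summing over $l$ gives $L^{-1}\sum_l\hat s_{lj}^2/D_{lj}^2\le3$. Hence $\bar\Sigma_{jj}\le6$.

**Step 4: Rounding.** Let $v^0$ be $\bar f/K_0$ clipped coordinatewise to $[-1,1]$. Each coordinate of $\bar f-K_0v^0$ has second moment at most $\mathbb E\bar f_j^4/K_0^2\le108/K_0^2$. Take $K_0$ to be a large absolute constant. Then (5), (9) and the triangle inequality give $\mathbb E\,v^{0\top}Mv^0\ge c_1\mathrm{Opt}$, where $c_1$ does not depend on $C_0$.

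The procedure simulates each $f_l$ once more, independently, and divides the sum by $\sqrt L$. By (8), the result can be coupled to lie within $\sqrt{2/q}$ of $\bar f$ in each coordinate, unless a simulation fails. Scale and clip it in the same way to get $v$. Then $v^\top Mv\ge v^{0\top}Mv^0-2\sqrt{2/q}\,\mathrm{Opt}$.

Failures reduce the expectation by at most $\mathrm{Opt}$ times their probability. For large $C_0$, we conclude that $\mathbb E\,v^\top Mv\ge c_1\mathrm{Opt}/2$. ∎

### A.3 Proposition A.3 and Its Proof

**Proposition A.3 (Learned Embedding).** *Algorithm 1 uses $O(\lambda^{-2}\log^3(1/\lambda)\log p)$ runs per task and $p^2\lambda^{-6}\mathrm{polylog}(p/\lambda)$ runs in total. With probability at least $0.95$, the returned encoder satisfies*
$$\max_{v\in[-1,1]^p}\mathbb E(r^\top v)^2+\mathbb E\big(r^\top\Gamma(\hat a)\big)^2\le C\lambda.\tag{10}$$

*Proof.* **Step 1: The oracle.** Let $r_t=a-\hat a_t$. Since $\|r_t\|_1\le2$, we have $\sum_{ij}|(M_t)_{ij}|\le4$. By scaling, it suffices to answer queries with $\|v\|_\infty=1$.

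On a fresh task, compute $\hat a_t$. Then take independent measurements $\tilde a$ and $Z(v)$ with parameter $h'=\lceil Cq\rceil$, and form
$$(\tilde a-\hat a_t)\,\big(Z(v)-\hat a_t^\top v\big).$$
The mean of this vector is within $C\sqrt p\,e^{-ch'}\le\rho/2$ of $M_tv$ in Euclidean norm. Its inner product with a unit vector $w$ is at most $Cq^2(|w^\top z|+1)$ in absolute value. That inner product thus has second moment $O(q^4)$ and range $O(q^2\sqrt p)$. By Bernstein's concentration inequality, averaging over $O(q^5\rho^{-2})$ tasks gives (6).

There are $O(Rq^5)$ calls in all, and each task is run at most $hR+2h'$ times. This gives the stated costs.

**Step 2: The error.** Fix the training outcome, and consider all $R$ rounds of the encoder on a new task. The encoder is exponential weights over the $2p$ vertices of the $\ell_1$ ball. Its regret bound (Cesa-Bianchi and Lugosi, 2006) gives, on every sample path,
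$$\sum_tg_t^\top(\hat a_t-a)\le\frac{\log2p}{\eta}+\frac\eta2\sum_t\|g_t\|_\infty^2\le C\lambda R.$$
By (M1) and the choice of $h$, the conditional mean of the $t$th summand on the left is at least $(r_t^\top u_t)^2-\lambda$. Hence
$$\frac1R\sum_t\Big[v_t^\top M_tv_t+\mathbb E\big(r_t^\top\Gamma(\hat a_t)\big)^2\Big]\le C\lambda.$$
Now average over training, and apply Lemma A.2 conditionally on $v_1,\dots,v_{t-1}$. The left side of (10) has expectation at most $C\lambda$ over training and $t^*$. Markov's inequality completes the proof. ∎

### A.4 Proof of Theorem 3.3

We first show how to learn a single task on a small cube without knowing its link.

**Lemma A.4.** *Let $F(\xi)=G(\vartheta^\top\xi)$ on $\{\pm1\}^J$, where $J\le1+1/\epsilon$, $\|\vartheta\|_1\le1$ and $G$ is as in Model I. Then $O(\epsilon^{-7}\log^2(1/\epsilon))$ runs yield a bounded function $\hat F$ with $\max_\xi|\hat F-F|\le C\epsilon$, with probability at least $1-\epsilon$.*

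*Proof.* Let $w=\epsilon^2$ and $\phi(\xi)=(1,\xi)$. To *label* $\xi$, average $\lceil Cw^{-2}\log(1/\epsilon)\rceil$ runs and round to the nearest multiple of $w$. Keep one list of points for each possible label. A list $\xi_1,\dots,\xi_\ell$ *covers* $\xi$ if $\phi(\xi)^\top V^{-1}\phi(\xi)\le1$, where
$$V=w^2I+\sum_i\phi(\xi_i)\phi(\xi_i)^\top.$$
An empty list covers nothing. While some point is covered by no list, label it and append it to the list for its label. At the end, let $\hat F(\xi)$ be the label of any list that covers $\xi$.

Each insertion more than doubles $\det V$. So $2^\ell\le(1+\ell/w^2)^{J+1}$, and every list has length $\ell=O(\epsilon^{-1}\log(1/\epsilon))$. There are $O(1/w)$ lists, which gives the run count. By Hoeffding's inequality, with probability $1-\epsilon$ all labels are within $w$ of the true values.

On this event, suppose a list covers $\xi$. For any two points,
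$$\gamma|\vartheta^\top(\xi-\xi')|\le|F(\xi)-F(\xi')|\le\kappa\gamma|\vartheta^\top(\xi-\xi')|.$$
Put $\beta=\gamma(-\vartheta^\top\xi_1,\vartheta)$. Then $\|\beta\|_2\le1$ and $|\beta^\top\phi(\xi_i)|\le2w$ for each $i$. By Cauchy–Schwarz,
$$|F(\xi)-F(\xi_1)|\le\kappa|\beta^\top\phi(\xi)|\le\kappa(\beta^\top V\beta)^{1/2}\le\kappa w\sqrt{1+4\ell}\le C\epsilon .$$
The list's label is within $w$ of $F(\xi_1)$, which finishes the proof. ∎

*Proof of Theorem 3.3.* **Step 1: Main effects control outcomes.** Fix a task and let $\bar\gamma=\mathbb E_zG'(\theta^\top z)\ge\gamma$. By (1), (3) and (4),
$$|\kappa a_j-\bar\gamma\theta_j|\le4\kappa^2\gamma\theta_j^2\le4\kappa^3|a_j||\theta_j|.$$
We also have $|m(x)-m(x')|\le\kappa|\bar\gamma\,\theta^\top(x-x')|$ and $\|\theta\|_1\le1$. Therefore
$$|m(x)-m(x')|\le C\Big(|a^\top(x-x')|+\max_{j:\,x_j\ne x_j'}|a_j|\Big).\tag{11}$$

**Step 2: A small cube for each task.** Given $\hat a$, call $j$ *heavy* if $|\hat a_j|>\epsilon$, and *light* otherwise. Each heavy coordinate forms its own block. Pack the light coordinates greedily into blocks with $\sum|\hat a_j|\le2\epsilon$, so that all but at most one have $\sum|\hat a_j|>\epsilon$. There are $J\le1+1/\epsilon$ blocks.

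For $\xi\in\{\pm1\}^J$, let $x(\xi)$ equal $\xi_i\,\mathrm{sign}(\hat a_j)$ at each coordinate $j$ of block $i$, with $\mathrm{sign}(0)=1$. Let $\Gamma(\hat a)=x(\xi)$ for a uniform $\xi$. Run Algorithm 1 with this rule and $\lambda=\epsilon^3$, and assume (10).

For any target $x$, we can choose $\xi^x$ from $\hat a$ alone so that $x(\xi^x)$ agrees with $x$ on heavy coordinates and
$$|\hat a^\top(x-x(\xi^x))|\le2\epsilon.$$
Indeed, flip the light blocks from $-1$ to $+1$ one at a time. The light part of $\hat a^\top x(\xi)$ then moves from its least to its greatest possible value on the full cube, in steps of at most $4\epsilon$.

Light coordinates satisfy $|a_j|\le\epsilon+\|r\|_2$. So (11) gives
$$|m(x,S)-m(x(\xi^x),S)|\le C\Big(\epsilon+|r^\top x|+\|r\|_2+\max_\xi|r^\top x(\xi)|\Big).$$
By (10), $\mathbb E(r^\top x)^2\le C\epsilon^3$. Averaging this over $x$ gives $\mathbb E\|r\|_2^2\le C\epsilon^3$. Since $r^\top x(\xi)$ is linear in $\xi$, Cauchy–Schwarz gives
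$$\mathbb E\max_\xi(r^\top x(\xi))^2\le(1+1/\epsilon)\,\mathbb E(r^\top\Gamma(\hat a))^2\le C\epsilon^2.$$
Hence $\mathbb E|m(x,S)-m(x(\xi^x),S)|\le C\epsilon$ for every $x$.

**Step 3: Estimation.** On a new task, compute $\hat a$. The function $F(\xi)=m(x(\xi),S)$ satisfies the hypotheses of Lemma A.4. Set $\hat m(x)=\hat F(\xi^x)$. Then $\max_x\mathbb E|\hat m(x)-m(x,S)|\le C\epsilon$, and the task is run at most $C\epsilon^{-8}\log d$ times.

Let $\hat\mu$ be the average of $\hat m$ over $\lceil Cd/\epsilon^2\rceil$ new tasks. Hoeffding's inequality and a union bound over $2^d$ configurations give $\max_x|\hat\mu-\mu|\le C\epsilon$ with probability $0.95$. Rescaling $\epsilon$ by a constant proves the theorem. ∎

### A.5 Proof of Theorem 3.4

Run Algorithm 1 with $\lambda=\epsilon$ and $\Gamma\equiv0$. This local rule needs no runs. On a new task, set $\hat\theta=B\hat a$, take $\tilde a$ with parameter $h'=\lceil Cq\rceil$, and form the orthogonal score
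$$\psi(x)=G(\hat\theta^\top\phi(x))+G'(\hat\theta^\top\phi(x))\,\phi(x)^\top(B\tilde a-\hat\theta).$$
Taylor's theorem, (M2) and (10) give
$$|\mathbb E\psi(x)-\mu(x)|\le C\,\mathbb E(r^\top\phi(x))^2+Cpe^{-ch'}\le C\epsilon.$$
The score has variance $O(q^2d)$ and range $O(qd)$. By Bernstein's inequality and a union bound, its average over $O(q^2d^2/\epsilon^2)$ tasks is within $\epsilon$ of its mean for all $x$, with probability $0.95$.

All (M2) measurements share at most $2d$ configurations. The $R$ probes and $O(Rq^5)$ oracle calls add $O(q)$ configurations each, for a total of $\tilde O(\epsilon^{-2})$. Rescale $\epsilon$ to finish. ∎

### A.6 Proof of Corollary 3.5

For each metric, take the pointwise median of $O(\log((K+2)/\delta))$ independent estimates, each built on fresh tasks. With probability $1-\delta$, all $K+1$ medians are uniformly $\epsilon$-accurate. The true constrained optimizer is then feasible for (2), and both conclusions follow. ∎

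## B Proof of Theorem 3.6

### B.1 Preliminaries

**Uninformative contexts.** Let $\pi$ be a distribution on the unit $\ell_1$ ball. Split $[0,1]$ into equal cells, and give $\theta(\cdot)$ an independent value from $\pi$ on each cell. As the number of cells grows, the sampled contexts fall in distinct cells with probability tending to one. Also, $\mu$ converges uniformly, in probability, to $\mathbb E_\pi\sigma(\theta^\top x)$.

The given procedure thus yields one with the following property. For every $\pi$, when task coefficients are drawn independently from $\pi$ and no contexts are seen, it returns a $2\epsilon$-optimal configuration with probability at least $0.9$. We work in this model. We use that $1/6\le\sigma'\le1/4$ on $[-1,1]$.

**A hidden interaction.** Let $\alpha=150\,\epsilon^{1/k}\le1$. For $\eta$ uniform on $\{\pm1\}^k$, define
$$\chi=\prod_j\eta_j,\qquad\xi=\frac\alpha k\sum_j\eta_j,\qquad\Delta=\mathbb E[\chi\,\sigma(\xi)].$$
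We claim that $|\Delta|\ge8\epsilon$. Use the classical identity
$$\sigma(u)-\frac12=\int_0^\infty\frac{\sin\omega u}{\sinh\pi\omega}\,d\omega .$$
Since $\mathbb E[\chi e^{i\omega\xi}]=(i\sin(\alpha\omega/k))^k$ and $k$ is odd,
$$|\Delta|=\Big|\int_0^\infty\frac{\sin^k(\alpha\omega/k)}{\sinh\pi\omega}\,d\omega\Big|.$$
Successive half-periods alternate in sign, and each contributes at most half as much as the one before. So $|\Delta|$ is at least half the first contribution. Restricting that contribution to $[k/2,k]$ gives
$$|\Delta|\ge\int_{k/2}^k(\alpha/\pi)^ke^{-\pi\omega}\,d\omega\ge(\alpha/73)^k\ge8\epsilon.$$

### B.2 Part (a)

Give every task the vector $\theta=60\epsilon\,u/d$, with $u\in\{\pm1\}^d$. A $2\epsilon$-optimal configuration differs from $u$ in at most $0.1d$ coordinates. So the output differs from $u$ in at most $0.2d$ coordinates in expectation.

By Assouad's lemma, some two vectors $u$ at Hamming distance one give transcript laws at total variation distance at least $0.6$. Their KL divergence is at most $N(120\epsilon/d)^2/8$. Pinsker's inequality gives (a). ∎

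### B.3 Part (b)

**Step 1: The instances.** Take $k$ disjoint blocks of $b=\lfloor d/k\rfloor$ coordinates. A task is a pair $\zeta=(i,\eta)$, where $i=(i_1,\dots,i_k)$ picks one coordinate in each block. Its coefficient vector is $\theta=\frac\alpha k\sum_j\eta_je_{i_j}$.

Let $\pi_0$ be uniform. For $u\in\{\pm1\}^d$, let $\pi_u$ have density $1+\frac12\chi\prod_ju_{i_j}$ with respect to $\pi_0$. Then
$$\mu_u(x)=\frac12+\frac\Delta2\prod_{j=1}^k\Big(\frac1b\sum_{l\in\text{block }j}u_lx_l\Big).$$
The maximum is at least $\frac12+4\epsilon$, and $\mu_{-u}=1-\mu_u$. So no configuration is $2\epsilon$-optimal for both $u$ and $-u$.

Let $Q_0,Q_u$ be the transcript laws, and let $u$ be uniform. Under $Q_0$, the output is $2\epsilon$-optimal for $u$ with probability at most $1/2$. Hence $\mathbb E_u\mathrm{TV}(Q_0,Q_u)\ge0.4$, and Pinsker's inequality gives
$$\mathbb E_u\mathrm{KL}(Q_0\|Q_u)\ge0.32.\tag{12}$$

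**Step 2: Information in one task.** For a given task, let $\ell_\zeta$ be the product of the probabilities of its observed outcomes under $\zeta$. Let $\bar\ell=\mathbb E_{\pi_0}\ell_\zeta$. The procedure's choices cancel in the likelihood ratio. So $dQ_u/dQ_0$ is the product over tasks of
$$L_u=\mathbb E_{\pi_u}\ell_\zeta/\bar\ell\in[\tfrac12,\tfrac32].$$
For each transcript, $\mathbb E_uL_u=1$. We have $-\log y\le1-y+(y-1)^2$ for $y\ge\frac12$, and the monomials $\prod_ju_{i_j}$ are orthonormal. Therefore
$$\mathbb E_u[-\log L_u]\le\frac14\sum_i\Big(b^{-k}\,\frac{\mathbb E_\eta[\chi\,\ell_{i,\eta}]}{\bar\ell}\Big)^2\le\frac{b^{-k}}4\,\mathbb E_{\pi_0}(\ell_\zeta/\bar\ell)^2.$$

Fix the procedure's randomness, along with the coefficients and outcome randomness of all other tasks. The procedure then acts on this task as a decision tree of depth at most $T$. Under $Q_0$, each leaf has probability $\bar\ell$. By Jensen's inequality,
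$$\sum_{\text{leaves}}\frac{\ell_\zeta^2}{\bar\ell}\le\mathbb E_{\zeta'\sim\pi_0}\sum_{\text{leaves}}\frac{\ell_\zeta^2}{\ell_{\zeta'}}\le(1+2\alpha^2)^T.$$
The last step follows by induction on depth, because the chi-square divergence at each node is at most $6(\alpha/2)^2\le2\alpha^2$.

Summing over tasks and using (12) gives $0.32\le\frac n4b^{-k}e^{2\alpha^2T}$. This proves (b). ∎

### B.4 Part (c)

**Step 1: The instances.** Let $\theta=\xi u/d$, where $\eta$ now has density $1+\chi/2$. Then $\mu_u(\pm u)=\frac12\pm\Delta/2$ and $\mu_{-u}=1-\mu_u$. Again no configuration is $2\epsilon$-optimal for both $u$ and $-u$. So $\mathrm{TV}(Q_u,Q_{-u})\ge0.8$ for every $u$. Since $k$ is odd, $Q_{-u}$ is also obtained by keeping $u$ and giving $\eta$ the density $1-\chi/2$.

**Step 2: Distance for one task.** Condition on the design, whose law does not depend on $u$. For a task with configurations $x_t$, put $w_t=u^\top x_t/d$ and $W=\|w\|_2$. Code its outcomes as $y_t\in\{\pm1\}$. Given $\xi$, their density with respect to the uniform law is
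$$f_\xi(y)=\prod_t\big(1+y_t\tanh(\xi w_t/2)\big).$$
The total variation distance for this task is $\frac12\|\mathbb E[\chi f_\xi]\|_1$, with $\eta$ uniform. It is zero if $W=0$.

For complex $\xi$ with $|\xi|\le1/W$, we have $|\tanh(\xi w_t/2)|\le|\xi w_t|$. Thus
$$\|f_\xi\|_2^2=\prod_t\big(1+|\tanh(\xi w_t/2)|^2\big)\le e.$$
By Cauchy's estimate, the $j$th Taylor coefficient of $f_\xi$ has $L^2$ norm at most $\sqrt e\,W^j$. Moreover, $\mathbb E[\chi\xi^j]$ vanishes for $j<k$ and is otherwise at most one in absolute value. If $W\le1/2$, the distance is therefore at most $\sqrt e\,W^k\le(2W)^k$. If $W>1/2$, the bound $(2W)^k$ holds trivially.

**Step 3: Averaging.** For uniform $u$, the Minkowski and Khintchine inequalities give $\mathbb E_uW^k\le(kT/d)^{k/2}$. Given the design, tasks are independent, so total variation is subadditive over them. Averaging over $u$ and the design gives $0.8\le n(4kT/d)^{k/2}$. This proves (c). ∎
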